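# How Close to Optimal Strong Controllability? A Logarithmic Threshold for Regret under Convex Utilitarian Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal problem with preferences and uncertainty is optimally strongly controllable if one fixed control sequence is optimal in every situation. We ask how close to this ideal an efficient algorithm can come, measuring the distance by worst-case regret. Our main results concern strongly controllable problems with $k$ contingent links and additive, convex, piecewise-linear costs. One linear program yields a control sequence whose regret is $O(\log k)$ times the least possible. This holds although deciding whether the least regret is zero is coNP-complete. The factor is essentially the best attainable. Using the hardness of unique games, we show that no polynomial algorithm achieves a constant factor unless P = NP, and none achieves $(\log k)^{1-\varepsilon}$, for any fixed $\varepsilon>0$, unless NP $\subseteq$ DTIME$(n^{O(\log\log n)})$. For semi-convex fuzzy preferences with explicitly listed levels, the least regret can instead be attained exactly in polynomial time.

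## 1. Introduction

A timetable must often be fixed before the durations of its activities are known. Commands uploaded to a satellite are a typical case. The operator wants the timetable to be safe whatever happens, and also wants it to be good.

Rossi, Venable, and Yorke-Smith (2006) model such tasks as *Simple Temporal Problems with Preferences and Uncertainty* (STPPUs). Their most demanding notion, *Optimal Strong Controllability* (OSC), asks for one control sequence that matches, in each situation, an agent who knew that situation in advance. They observe that this seldom exists. Their algorithms address fuzzy preferences, and they leave additive ones for future work.

When OSC fails, it may fail narrowly or badly. A control sequence that always comes within one cent of the optimum is nearly as useful as an optimal one. This suggests a question that does not seem to have been studied: *can we find the control sequence that comes closest to witnessing OSC?*

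We measure closeness by the largest loss against hindsight, that is, by regret (Savage, 1951). For additive convex costs, optimization without uncertainty is easy (Morris et al., 2004). With $k$ uncertain durations, we obtain three results.

- The *value* of the least regret cannot be approximated within any factor in polynomial time, unless P = NP.
- A *control sequence* within a factor $O(\log k)$ of it can nevertheless be found in polynomial time. It suffices to minimize the average cost over the situations in which every duration is extreme.
- Unless NP $\subseteq$ DTIME$(n^{O(\log\log n)})$, no polynomial algorithm lowers the exponent of this logarithm. The proof combines the hardness of unique games with Calderón's commutator inequality from harmonic analysis.

Section 2 recalls STPPUs and Section 3 defines regret. Section 4 presents the algorithm, Section 5 the lower bounds, and Section 6 the fuzzy case. Sections 7 and 8 cover related work and open problems. All proofs are in Appendix A.

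## 2. Background

### 2.1 Temporal Problems with Preferences and Uncertainty

As in Rossi et al. (2006), time is integer-valued.

**Definition 1 (STPPU).** An STPPU has *executable* and *contingent* time-points. A *link* $e=(u,v)$ joins two distinct time-points. It has a bounded interval $I_e$ with integer ends, and a preference function $f_e$ on $I_e$. Each contingent time-point $v$ ends exactly one *contingent link*, which starts at an executable $\hat v$. Nature chooses its duration $\omega_v$ from its interval $[\omega_v^-,\omega_v^+]$. All other links are *requirement links*. □

We write $k$ for the number of contingent links. For an executable $v$, we put $\hat v=v$ and $\omega_v=\omega_v^\pm=0$.

A *control sequence* $x$ assigns times to the executables, and a *situation* $\omega$ fixes all durations. Time-point $v$ then occurs at $t_v=x_{\hat v}+\omega_v$. We call $x$ *viable* if $t_v-t_u\in I_e$ for every link $e=(u,v)$ in every situation. A problem with a viable control sequence is *strongly controllable* (Vidal & Fargier, 1999).

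**Definition 2 (convex utilitarian STPPU).** An STPPU is *convex utilitarian* if its preferences are nonnegative costs, combined by addition, and each $f_e$ is convex and piecewise linear with integer breakpoints. Setting $f_e=+\infty$ outside $I_e$, we write
$$F(x,\omega)=\sum_{e=(u,v)}f_e(t_v-t_u),\qquad opt(\omega)=\min_y F(y,\omega).\qquad\square$$

The input lists the breakpoints of each function and its rational values there, in binary. Parallel requirement links are harmless, since they can be added together.

### 2.2 Optimal Strong Controllability

**Definition 3 (OSC).** An STPPU is *optimally strongly controllable* if some viable control sequence yields an optimal schedule in every situation. □

In the utilitarian case, this means that $F(x,\omega)=opt(\omega)$ for all $\omega$.

## 3. Strong Controllability with Regret

**Definition 4 (regret).** The *regret* of a viable control sequence is
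$$R(x)=\max_\omega\,\bigl(F(x,\omega)-opt(\omega)\bigr).$$
Its minimum over viable $x$ is denoted $R^*$. An algorithm has *ratio* $\rho$ if, on every strongly controllable input, it returns a viable $x$ with $R(x)\le\rho R^*$. □

Thus a strongly controllable problem is OSC exactly when $R^*=0$. The two most obvious ways to choose a control sequence have no finite ratio, even for $k=1$.

**Example 1.** A satellite starts an experiment at $A=0$. It ends at a contingent time $C\in[0,2]$. A short run loses data, at cost $K(2-C)$, where $K>2$. A slew must start at $B\in[1,2]$. Delaying it costs $B-1$, and slewing during the experiment costs $K\max(0,C-B)$. The total costs are as follows.

| | $C=0$ | $C=1$ | $C=2$ | regret |
|---|---|---|---|---|
| $B=1$ | $2K$ | $K$ | $K$ | $K-1$ |
| $B=2$ | $2K+1$ | $K+1$ | $1$ | $1$ |

Optimizing for the midpoint duration selects $B=1$. So does minimizing the worst-case cost. □

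## 4. Determining a Control Sequence of Small Regret

### 4.1 Algorithm Corner-SC

Call a situation a *corner* if every duration is at an end of its interval. Let $\bar F(x)$ be the expected value of $F(x,\omega)$ when these ends are chosen by independent fair coins. Algorithm Corner-SC minimizes $\bar F$. There may be $2^k$ corners, but each link depends on at most two durations, so four terms per link suffice.

> **Pseudocode for Corner-SC**
>
> 1. **input** a convex utilitarian STPPU;
> 2. **for each** link $e=(u,v)$, set $\bar f_e(t)\leftarrow\frac14\sum_{\sigma,\sigma'\in\{-,+\}}f_e(t+\omega_v^{\sigma}-\omega_u^{\sigma'})$;
> 3. minimize $\sum_{e=(u,v)}\bar f_e(x_{\hat v}-x_{\hat u})$ over real vectors $x$;
> 4. **if** the minimum is $+\infty$, **write** "not strongly controllable" and **stop**;
> 5. **return** $\bar x\leftarrow\lfloor x\rfloor$, rounding each coordinate.

In Example 1, the two averages are $3K/2$ and $K+1$. The algorithm therefore returns $B=2$.

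### 4.2 Properties of Corner-SC

**Theorem 1.** *Corner-SC runs in polynomial time. It stops in line 4 iff its input is not strongly controllable. Otherwise it returns a viable control sequence minimizing $\bar F$.*

The next theorem is our first main result.

**Theorem 2.** *Consider a strongly controllable, convex utilitarian STPPU with $k$ contingent links. Every control sequence $\bar x$ that minimizes $\bar F$ satisfies*
$$R(\bar x)\le\bigl(1+6\lceil\log_2(2k+1)\rceil\bigr)R^*.$$

The bound does not depend on the costs, the interval widths, or the number of requirement links. It covers all situations, although the algorithm sees only corners and regret need not peak at a corner.

Informally, suppose that $\bar x$ is much worse than $x$ in some situation, but no worse on average. Then the links that distinguish them must be very sensitive to the durations. We use this sensitivity to build another situation, in which a control sequence lying between $x$ and $\bar x$ is much better than $x$. So $x$ has large regret too.

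In particular, if the problem is OSC, Corner-SC returns a witness. Recognizing that it has done so is harder.

**Theorem 3.** *Deciding whether a convex utilitarian STPPU is OSC is coNP-complete, even for strongly controllable inputs. Hence, unless P = NP, the number $R^*$ cannot be approximated within any factor in polynomial time.*

## 5. The Logarithm Is Necessary

Theorem 3 concerns evaluating regret. As Theorem 2 shows, that is different from choosing a good control sequence. Our second main result concerns the choice itself.

**Theorem 4.** *Consider polynomial-time algorithms for convex utilitarian STPPUs.*

1. *None has constant ratio, unless P = NP.*
2. *For each fixed $\varepsilon\in(0,1)$, none has ratio $O((\log k)^{1-\varepsilon})$, unless NP $\subseteq$ DTIME$(n^{O(\log\log n)})$.*

In the reduction, the agent decides how far to stretch a chain of $N+1$ executables. Stretching earns a small reward. Nature uses the durations to write down values for the variables of a system of equations. Satisfied equations penalize stretching, once at each of about $\log N$ distance scales. The agent should therefore stretch precisely when the system has no good solution.

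The obstacle is that a convex cost has a monotone slope, so it cannot test an equation on its own. Each test carries an unwanted comparison term. Calderón's inequality shows that these terms do not accumulate across scales, while the penalties do.

The same construction shows, with no complexity assumption, that Theorem 2 is tight up to a constant.

**Theorem 5.** *There are convex utilitarian STPPUs with arbitrarily large $k$ on which Corner-SC has ratio $\Omega(\log k)$.*

## 6. The Fuzzy Case

With fuzzy preferences, a schedule receives the least preference of its links, and higher is better. Regret is the largest amount, over all situations, by which this preference falls short of the optimal one. The functions are *semi-convex* if each *cut* $\{t:f_e(t)\ge\gamma\}$ is an interval.

**Theorem 6.** *Consider a strongly controllable fuzzy STPPU with semi-convex functions, given by their cuts at an explicit list of rational levels. A viable control sequence of least regret can be found in polynomial time.*

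The proof uses cuts, as does algorithm Best-SC of Rossi et al. (2006). It does not use their Theorem 6(1), which identifies the situations of optimal preference at least $\gamma$ with a product of intervals.

That statement fails for $k=2$. Start two links with durations in $[0,1]$ at the same executable. Give preference $1$ to their ending together and $0.5$ otherwise. Optimal preference $1$ is then reached only at $(0,0)$ and $(1,1)$.

## 7. Related Work

The model and the notion of OSC are due to Rossi et al. (2006). Their relaxation, $\alpha$-strong controllability, still demands exact optimality in poor situations, and demands only level $\alpha$ in the others. Regret bounds the loss uniformly. Morris et al. (2004) solve convex utilitarian problems without uncertainty by linear programming, and line 3 of Corner-SC is such a problem. Bhargava and Williams (2019) classify controllability for networks with conditions and disjunctions, but without preferences.

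The closest approximation result that we know is that of Kasperski and Zieliński (2006). For 0–1 problems with interval coefficients in a linear objective, the midpoint solution has at most twice the least regret. Our durations enter the arguments of convex functions and interact in pairs, and Example 1 shows that the midpoint rule then fails.

For an explicit list of scenarios, averaging gives a ratio equal to their number, which Chassein and Goerigk (2016) improve by any constant factor. Here the number of scenarios is exponential in $k$. Poursoltani and Delage (2022) give reformulations and conservative approximations for regret with right-hand-side uncertainty, a setting related to ours. We know of no earlier ratio guarantee for our problem.

Several of our tools are borrowed. The corner average is the classical upper bound on the expectation of a convex function (Madansky, 1959). Moving between two vectors along level sets of their difference is standard in discrete convex analysis (Murota, 2003). Decomposing an order with a binary tree is folklore. Multiscale weights on a line appear in work on maximum acyclic subgraph (Charikar, Makarychev, & Makarychev, 2007; Guruswami, Manokaran, & Raghavendra, 2008), where the second paper also combines them with unique games.

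## 8. Summary and Future Work

We have turned optimal strong controllability into a quantity, the least regret. For semi-convex fuzzy preferences with listed levels, it can be attained exactly. For convex utilitarian preferences, the best polynomial-time ratio is at most $O(\log k)$ and, under the assumption of Theorem 4(2), is not $O((\log k)^{1-\varepsilon})$.

We have not ruled out a ratio such as $\log k/\log\log k$, and we do not know whether Theorem 4(2) follows from P $\ne$ NP alone. Our results concern fixed control sequences only. The regret of dynamic strategies is a separate question.

## Appendix A

### Proof of Theorem 1

The objective in line 3 equals $\bar F$. Each difference $t_v-t_u$ attains its extremes at corners, and $I_e$ is an interval. So $\bar F(x)$ is finite iff $x$ is viable.

Each $\bar f_e$ is convex and piecewise linear, with integer breakpoints and integer domain ends. Line 3 is therefore a linear program of polynomial size.

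Let $x$ be a real optimum, and choose $\lambda$ uniformly in $[0,1)$. The integer $\lfloor x_v+\lambda\rfloor-\lfloor x_u+\lambda\rfloor$ is the floor or ceiling of $x_v-x_u$, and has mean $x_v-x_u$. Each $\bar f_e$ is linear between consecutive integers, so the rounded vector has expected objective $\bar F(x)$. Every outcome of positive probability is thus optimal, and $\lfloor x\rfloor$ is such an outcome. □

### Proof of Theorem 2

Let $x$ be viable, and put $d=\lceil\log_2(2k+1)\rceil$. It suffices to prove that
$$F(\bar x,\omega)-F(x,\omega)\le6d\,R(x)\quad\text{for all }\omega.$$

*Step 1: intermediate control sequences.* Put $z_v=\bar x_{\hat v}-x_{\hat v}$ for each time-point $v$. Translating $\bar x$, we may assume that $\min z=0$. Call the numbers $\frac12,\frac32,\dots,\max z-\frac12$ *thresholds*. For a set $B$ of thresholds, define a control sequence by
$$y^B_v=x_v+|\{\theta\in B:\theta<z_v\}|.$$

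A link with $z_u=z_v$ has the same cost under $x$, $\bar x$ and every $y^B$. We omit such links from all sums. Orient every other link $e=(u,v)$ so that $z_u<z_v$, reflecting $f_e$ if necessary. Let $\Theta_e$ be the set of the $z_v-z_u$ thresholds between $z_u$ and $z_v$.

With $t=x_{\hat v}-x_{\hat u}+\omega_v-\omega_u$, put
$$g_e(\omega)=f_e(t+|\Theta_e|)-f_e(t).$$
This is finite by viability, and $\sum_e g_e(\omega)=F(\bar x,\omega)-F(x,\omega)$.

Under $y^B$, the argument of $f_e$ is $t+|B\cap\Theta_e|$. The definition of regret and convexity give, for all $B$ and $\omega$,
$$-R(x)\le F(y^B,\omega)-F(x,\omega)\le\sum_e\frac1{|\Theta_e|}\sum_{\theta\in\Theta_e}\mathbf 1[\theta\in B]\,g_e(\omega).\tag{1}$$

*Step 2: values at corners.* Describe a corner by a sign $s_v=\pm1$ for each time-point, where $+1$ selects $\omega_v^+$. Signs of executables have no effect. On corners we can write
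$$g_e=m_e-a_es_u+b_es_v+c_es_us_v.$$
Here $a_e=0$ if $u$ is executable, and $b_e=0$ if $v$ is executable.

By convexity, $g_e$ is a nondecreasing function of $\omega_v-\omega_u$. Hence $a_e\ge|c_e|$ and $b_e\ge|c_e|$. For the same reason, the maximum of $g_e$ over *all* situations is attained at $s_u=-1$, $s_v=1$. This maximum is
$$m_e+a_e+b_e-c_e\le m_e+\tfrac32(a_e+b_e).$$

Put $m=\sum_e m_e$ and $D=\sum_e(a_e+b_e)$. Since $m=\bar F(\bar x)-\bar F(x)\le0$, we obtain
$$F(\bar x,\omega)-F(x,\omega)\le\tfrac32D\quad\text{for all }\omega.\tag{2}$$

*Step 3: bounding $D$.* Take a complete binary tree of depth $d$, with leaves numbered from left to right starting at 1. Place the contingent time-points on leaves $2,4,\dots,2k$, in nondecreasing order of $z$. Place threshold $\theta$ on leaf $2i+1$ if exactly $i$ contingent time-points have $z_v<\theta$. Thus a contingent $v$ lies to the left of $\theta$ iff $z_v<\theta$.

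For each $j\in\{1,\dots,d\}$ we define two random experiments. Each produces a corner and a set $B$.

- In the *left* experiment, the *blocks* are the subtrees rooted at left children of depth $j$. Each block receives an independent fair sign, shared by all its time-points. All other time-points receive independent fair signs. A threshold enters $B$ iff the sibling of its depth-$j$ ancestor is a block of sign $+1$.
- The *right* experiment is the same, except that the blocks are rooted at right children and the required sign is $-1$.

Fix $e=(u,v)$, $\theta\in\Theta_e$ and $j$. Let $S_j$ be the subtree rooted at the sibling of the depth-$j$ ancestor of $\theta$. It is a block in exactly one of the two experiments. In the other, $\theta\notin B$.

Consider the experiment in which $S_j$ is a block. There $\theta\in B$ with probability $1/2$, and $\theta$ lies in no block. If $u$ and $v$ are both contingent, they lie on opposite sides of $\theta$, so they cannot share a block. Hence $s_u$ and $s_v$ are independent in every case.

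If $u\in S_j$, this is the left experiment, and $\theta\in B$ means $s_u=1$. If $v\in S_j$, it is the right experiment, and $\theta\in B$ means $s_v=-1$. Otherwise the event $\theta\in B$ is independent of the pair $(s_u,s_v)$. Therefore
$$\mathbb E\bigl[\mathbf 1[\theta\in B]\,g_e\bigr]=\tfrac12\bigl(m_e-a_e\mathbf 1[u\in S_j]-b_e\mathbf 1[v\in S_j]\bigr).$$

The subtrees $S_1,\dots,S_d$ partition the leaves other than that of $\theta$. The sum of these expectations over all $2d$ experiments is thus $\frac12(dm_e-a_e-b_e)$.

Taking expectations in (1) and summing over the experiments gives
$$-2d\,R(x)\le\tfrac12(dm-D)\le-\tfrac12D.$$
So $D\le4d\,R(x)$, and (2) completes the proof. □

### Proof of Theorem 3

*Membership.* Run Corner-SC. If it stops in line 4, the problem is not OSC. Otherwise, by Theorem 2, the problem fails to be OSC iff $F(y,\omega)<F(\bar x,\omega)$ for some $y$ and $\omega$. All intervals are bounded, so after translating each connected component this certificate has polynomial size.

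*Hardness.* Given a graph and an integer $K\ge2$, it is NP-complete to decide whether some cut has at least $K$ edges (Garey, Johnson, & Stockmeyer, 1976). Create executables $O$ and $W$, and an executable $X_v$ for each vertex $v$. Add the following links:

- $(O,X_v)$ and $(X_v,W)$, with interval $[0,1]$ and cost zero;
- $(O,W)$, with interval $[0,1]$ and cost $(K-1)t$;
- contingent links $(X_v,C_v)$, with interval $[0,1]$ and cost zero;
- $(C_u,C_v)$ for each edge $uv$, with interval $[-2,2]$ and cost $|t|$.

Normalize $x_O=0$. The only feasible control sequence with $x_W=0$ is the zero vector. It is viable, and its cost is the size $\mathrm{cut}(\omega)$ of the cut defined by $\omega$. Those with $x_W=1$ cost at least $K-1$, with equality when every $X_v$ is executed at $1-\omega_v$.

So $opt(\omega)=\min(\mathrm{cut}(\omega),K-1)$. At $\omega=0$, only the zero vector is optimal. The problem is therefore OSC iff every cut has at most $K-1$ edges. □

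### Results used in the proofs of Theorems 4 and 5

A *system modulo $q$* is a set of equations $a_v-a_u\equiv c\pmod q$, with rational weights summing to 1. Its value is the largest weight satisfied by one assignment.

**Fact A.** *For every $\delta>0$ there is a $q\ge2$ for which it is NP-hard to distinguish systems modulo $q$ of value at least $1/20$ from those of value at most $\delta$.*

Khot, Kindler, Mossel, and O'Donnell (2007) derive this, with $1-\delta$ in place of $1/20$, from the Unique Games Conjecture, now proved (OpenAI, 2026). We use the weaker constant because their reduction also yields it from the earlier theorem of Khot, Minzer, and Safra (2023) on unique games with completeness near $1/2$. With correlation $1/2$, that reduction turns completeness $c$ into at least $c^2/2$.

**Fact B** (Dinur & Steurer, 2014, Corollary 1.3 of the arXiv version). *If a weighted two-prover projection game has value at most $\delta$, its $r$-fold parallel repetition has value at most $(4\delta)^{r/4}$.*

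**Fact C** (Calderón, 1965, Theorem 1, in dimension one and in dual form). *Let $p_1,p_2,p_3\in(1,\infty)$ have reciprocals summing to 1. There is a constant $C$ such that, for every Lipschitz $A$, all bounded, measurable, compactly supported $\alpha,\beta$, and every $\delta>0$,*
$$\left|\iint_{|t-s|>\delta}\frac{A(t)-A(s)}{(t-s)^2}\,\alpha(s)\beta(t)\,ds\,dt\right|\le C\|A'\|_{p_1}\|\alpha\|_{p_2}\|\beta\|_{p_3}.$$

An *integer system* $\mathcal E$ of range $Q$ has disjoint variable sets $V_1$ and $V_2$. Its equations are triples $(u,v,c)$ with $u\in V_1$, $v\in V_2$ and $c$ an integer with $|c|\le2Q$. Their rational weights sum to 1.

For a labeling $a:V_1\cup V_2\to\{0,\dots,Q-1\}$, let $\mathrm{val}(a)$ be the weight of the equations with
$$|a_v-a_u-c|\le1.$$
Let $\mathrm{val}(\mathcal E)$ be its maximum over labelings.

**Lemma 1.** *For each $\eta\in(0,1)$ there are integers $K,q\ge2$ with the following property. Given $r\ge1$ and a Boolean formula of size $n$, one can build in time $n^{O(r)}$ an integer system of range $q^r$. Its value is at least $K^{-\eta r}$ if the formula is satisfiable, and at most $K^{-r}$ otherwise.*

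**Proof.** Choose $K$ with $K^\eta\ge40$, and $\delta$ with $5(4\delta)^{1/4}\le1/K$. Apply Fact A with $\delta/80$.

We first make the system bipartite. Equations with $u=v$ and $c\not\equiv0$ are never satisfied. If their weight exceeds $19/20$, the formula is unsatisfiable, and we output a single integer equation with $c=2q^r$, of value zero. Otherwise we delete them and renormalize, which multiplies the value by a factor between 1 and 20.

Now give each variable a left copy, used in the role of $u$, and a right copy, used in the role of $v$. The value does not fall. It grows by a factor of at most 4, as one sees by giving each variable the label of a random one of its copies. We obtain a projection game of value at least $1/20$ or at most $\delta$.

Repeat this game $r$ times. Identify each label in $\{0,\dots,q-1\}^r$ with the integer having these base-$q$ digits. A repeated constraint on digit vectors $a,b$ reads $b_i-a_i\equiv c_i\pmod q$ for $0\le i<r$, where $0\le c_i<q$. Split its weight equally among the $2^r$ integer equations with constants
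$$c=\sum_i(c_i-q\sigma_i)q^i,\qquad\sigma\in\{0,1\}^r.$$
These satisfy $|c|\le2q^r$. If the repeated constraint holds, one of these equations holds exactly. So a satisfiable formula gives value at least $40^{-r}\ge K^{-\eta r}$.

Conversely, suppose one of these equations holds up to an error of at most 1. Then $\kappa_0+\sum_i d_iq^i=0$, where $|\kappa_0|\le1$ and $d_i=b_i-a_i-c_i+q\sigma_i$. The carries $\kappa_{i+1}=(\kappa_i+d_i)/q$ are integers. Since $|d_i|\le2q-1$, induction gives $|\kappa_i|\le2$.

Moreover, $(b_i+\kappa_i)-a_i\equiv c_i\pmod q$ for every $i$. So the repeated constraint holds after all right labels are shifted by one of $5^r$ fixed vectors. By Fact B, an unsatisfiable formula gives value at most $5^r(4\delta)^{r/4}\le K^{-r}$. □

**Lemma 2.** *For each $p>1$ there is a constant $C_p$ with the following property. Let $z_0,\dots,z_N$ have all increments in $\{0,1\}$, or all in $\{0,-1\}$, and put $m=|z_N-z_0|$. Let $a_0,\dots,a_N,b_0,\dots,b_N$ lie in a set of $2^L$ consecutive integers. Then*
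$$\left|\sum_{i\ne j}\frac{z_j-z_i}{(j-i)^2}\,\operatorname{sgn}(b_j-a_i)\right|\le C_pL\,m^{1-1/p}N^{1/p}.$$

**Proof.** We first show that, whenever $|\alpha_i|,|\beta_j|\le1$,
$$\left|\sum_{i\ne j}\frac{z_j-z_i}{(j-i)^2}\,\alpha_i\beta_j\right|\le C_p\,m^{1-1/p}N^{1/p}.\tag{3}$$

Let $A$ interpolate $z$ linearly and be constant on each side of $[0,N]$. Let $\alpha$ and $\beta$ equal $\alpha_i$ and $\beta_i$ on the cell $J_i=(i-\frac14,i+\frac14)$, and vanish outside the cells. Points of these cells are more than $1/2$ apart iff they lie in different cells.

Apply Fact C with $\delta=1/2$, $p_1=p/(p-1)$ and $p_2=p_3=2p$. The integral has absolute value at most $Cm^{1-1/p}N^{1/p}$.

To compare it with the sum, let $\gamma_i$ be the variation of $A$ on $J_i$, so that $\sum_i\gamma_i\le m$. For $s\in J_i$, $t\in J_j$ and $\ell=|j-i|\ge1$, the distance $|t-s|$ is within $1/2$ of $\ell$. Hence
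$$\left|\frac{A(t)-A(s)}{(t-s)^2}-\frac{z_j-z_i}{\ell^2}\right|\le\frac{4(\gamma_i+\gamma_j)}{\ell^2}+\frac{8|z_j-z_i|}{\ell^3}.$$
Since $\sum_i|z_{i+\ell}-z_i|\le\ell m$, these errors sum to $O(m)$ over all $i\ne j$. Each $J_i\times J_j$ has area $1/4$, and $m\le m^{1-1/p}N^{1/p}$. This proves (3).

Now place the $2^L$ integers in order on the leaves of a binary tree, and give each node an independent fair sign. Let $\alpha^h(a)$ be the sign of the depth-$h$ ancestor of $a$. Let $\beta^h(b)$ be the sign of the sibling of the depth-$h$ ancestor of $b$, negated if that sibling is a right child.

The product $\alpha^h(a)\beta^h(b)$ has mean zero unless the two ancestors are siblings. For $a\ne b$ they are siblings at exactly one depth, and for $a=b$ at none. Thus
$$\operatorname{sgn}(b-a)=\sum_{h=1}^L\mathbb E\bigl[\alpha^h(a)\beta^h(b)\bigr].$$
Apply (3) for each $h$ and each choice of signs. □

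### The construction

Given an integer system $\mathcal E$ of range $Q$ and integers $N\ge64$ and $\tau\ge1$, put $M=N+1$. The STPPU $P(\mathcal E,N,\tau)$ has executables $X_0,\dots,X_N$ and the following links.

- For $1\le i\le N$, there is a link $(X_{i-1},X_i)$ with interval $[0,1]$ and cost $\tau(1-t)$.
- For $0\le i\le N$ and each variable $v$, there is a contingent link $(X_i,C_{i,v})$ with interval $[0,M(Q-1)]$ and cost zero.
- For each ordered pair $i\ne j$ and each equation $(u,v,c)$ of weight $w$, there is a *test link* $(C_{i,u},C_{j,v})$ with interval $[-MQ,MQ]$ and cost
$$\frac{w}{(j-i)^2}\,\bigl|t-Mc+M\operatorname{sgn}(j-i)\bigr|.$$

Write $x_i$ for the time of $X_i$, and normalize $x_0=0$. If all increments of $x$ lie in $\{0,1\}$, all times lie in $[0,MQ-1]$, so $x$ is viable. Any other $x$ has infinite cost in every situation.

Call a viable $x$ *long* if $x_N\ge N/2$, and *short* otherwise. Let $x^-_i=0$ and $x^+_i=i$.

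**Lemma 3.** *Let $p>1$, $\mu=\mathrm{val}(\mathcal E)$ and $\nu=C_p\lceil\log_2(5Q)\rceil$. Then:*

*(a) $R(x^-)\le(\tau+\nu)N$.*

*(b) Every long $x$ has $R(x)\ge(\frac14\mu\ln N-\tau)N$.*

*If moreover $8\mu(1+\ln N)\le\tau$, then:*

*(c) $R(x^+)\le\nu(2\nu/\tau)^{p-1}N$.*

*(d) Every short $x$ has $R(x)\ge\tau N/4$.*

**Proof.** For $1\le\theta\le N$, put $W_\theta=\sum_{i<\theta\le j}(j-i)^{-2}$. At most $\ell$ of these pairs have $j-i=\ell$, and exactly $\ell$ do when $\ell\le\min(\theta,N+1-\theta)$. So
$$\ln\min(\theta,N+1-\theta)\le W_\theta\le1+\ln N.\tag{4}$$

*Lower bounds.* For a labeling $a$, let $\omega^a$ give $C_{i,v}$ the duration $Ma_v$, for every $i$. Fix an equation and a pair $i<j$. Put $h=a_v-a_u-c$ and $\Delta=x_j-x_i\in[0,M)$. Apart from their common weight, the test links for $(i,j)$ and $(j,i)$ together cost
$$|Mh+M+\Delta|+|Mh-M-\Delta|=2\max(M|h|,M+\Delta).\tag{5}$$
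This equals $2M+2\Delta$ if $|h|\le1$, and does not depend on $x$ otherwise. Consequently,
$$F(x,\omega^a)=F(x^-,\omega^a)+\sum_{\theta=1}^N\bigl(2\,\mathrm{val}(a)W_\theta-\tau\bigr)(x_\theta-x_{\theta-1}).\tag{6}$$

By (4), all but at most $2\sqrt N\le N/4$ indices have $W_\theta\ge\frac12\ln N$. A long $x$ has a unit increment at no fewer than $N/4$ of these indices. Taking an optimal labeling in (6) and comparing $x$ with $x^-$ proves (b).

Under the extra hypothesis, every coefficient in (6) is at most $-3\tau/4$. A short $x$ has more than $N/2$ zero increments. Comparing it with $x^+$ proves (d).

*Upper bounds.* Let $x$ be $x^-$ or $x^+$, let $\omega$ be any situation, and let $y$ be viable. Put $z=y-x$ and $m=|z_N|$. The increments of $z$ are as required by Lemma 2.

Let $t_{i,v}$ be the time of $C_{i,v}$ under $(x,\omega)$, and put $a_{i,v}=\lfloor t_{i,v}/M\rfloor\in\{0,\dots,Q-1\}$. For a test link, write
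$$\xi=t_{j,v}-t_{i,u}-Mc+M\operatorname{sgn}(j-i),\qquad h=a_{j,v}-a_{i,u}-c.$$
If $i<j$, then $\xi/M\in(h,h+2)$. If $i>j$, then $\xi/M\in(h-2,h)$. In both cases,
$$\operatorname{sgn}\xi=\operatorname{sgn}h+\zeta\operatorname{sgn}(j-i),\qquad\text{where }0\le\zeta\le2\cdot\mathbf 1[|h|\le1].$$

Let $\zeta_{ij}$ be the weighted average of $\zeta$ over the equations. The labels $a_{i,\cdot}$ on $V_1$ and $a_{j,\cdot}$ on $V_2$ form a single labeling of $\mathcal E$. Hence $0\le\zeta_{ij}\le2\mu$.

Replacing $x$ by $y$ adds $z_j-z_i$ to $\xi$. The inequality $|\xi+\Delta|-|\xi|\ge\Delta\operatorname{sgn}\xi$ therefore gives
$$F(y,\omega)-F(x,\omega)\ge-\tau z_N+T+\sum_{i<j}(\zeta_{ij}+\zeta_{ji})\frac{z_j-z_i}{(j-i)^2}.\tag{7}$$
Here $T$ is the weighted average, over the equations, of
$$\sum_{i\ne j}\frac{z_j-z_i}{(j-i)^2}\,\operatorname{sgn}\bigl(a_{j,v}-(a_{i,u}+c)\bigr).$$
The integers being compared lie in $[-2Q,3Q-1]$. So Lemma 2 yields $|T|\le\nu m^{1-1/p}N^{1/p}$.

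If $x=x^-$, then $z$ is nondecreasing, and the last sum in (7) is nonnegative. This proves (a).

If $x=x^+$, then $z_N=-m$. By (4) and the extra hypothesis, the last sum in (7) is at least $-4\mu(1+\ln N)m\ge-\tau m/2$. Thus
$$F(x^+,\omega)-F(y,\omega)\le\nu m^{1-1/p}N^{1/p}-\tau m/2.$$
The right side is positive only if $(m/N)^{1/p}<2\nu/\tau$. In that case its first term is at most $\nu(2\nu/\tau)^{p-1}N$. This proves (c). □

### Proof of Theorem 4

Fix $\varepsilon\in(0,1)$, and put $\eta=\varepsilon/3$ and $p=2/\eta$. Given a formula of size $n$, let $\mathcal E$ be the system from Lemma 1, with $r$ to be chosen below. Build $P(\mathcal E,N,\tau)$ with
$$\Lambda=K^r,\qquad N=2^\Lambda,\qquad\tau=\lceil\Lambda^\eta\rceil.$$
Then $\nu=O(\log\Lambda)$. All implied constants depend only on $\varepsilon$, and we take $r$ sufficiently large.

Suppose the formula is satisfiable, so that $\mu\ge\Lambda^{-\eta}$. By Lemma 3(a), $R^*=O(\Lambda^\eta N)$. By Lemma 3(b), every long control sequence has regret $\Omega(\Lambda^{1-\eta}N)$.

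Suppose it is unsatisfiable, so that $\mu\le1/\Lambda$. Then $8\mu(1+\ln N)\le16\le\tau$. By Lemma 3(c) and (d), every short $x$ has positive regret, and
$$R(x)\ge\tfrac12\bigl(\tau/(2\nu)\bigr)^pR^*\ge\Lambda R^*.$$

Hence there is a constant $c_0>0$ such that any algorithm with ratio below $c_0\Lambda^{1-2\eta}$ returns a short control sequence iff the formula is satisfiable.

For part 1, take $r$ to be a large constant. The construction then takes polynomial time, and $c_0\Lambda^{1-2\eta}$ exceeds any prescribed constant.

For part 2, take the least $r$ with $K^r\ge\log n\log\log n$. Then $r=O(\log\log n)$ and $\Lambda=\Theta(\log n\log\log n)$, so the construction takes time $n^{O(\log\log n)}$. Also $N<k\le(N+1)n^{O(r)}$, so $\log k=\Theta(\Lambda)$. A ratio of $O((\log k)^{1-\varepsilon})=O(\Lambda^{1-3\eta})$ is below $c_0\Lambda^{1-2\eta}$ for large $n$. □

### Proof of Theorem 5

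Let $\mathcal E$ consist of the single equation $(u,v,2)$, with $Q=5$. Take $\tau=1$ and $p=2$. Then $\mu=1$, $k=2(N+1)$, and $\nu$ is a constant.

At a corner, each duration is $Ma$ with $a\in\{0,4\}$. So on each test link, $h=a_v-a_u-2$ lies in $\{-6,-2,2\}$. At a random corner, $h$ has the same distribution on the links for $(i,j)$ and $(j,i)$. By (5), the sum of their expected costs does not depend on $x$.

Thus $\bar F(x)$ is a constant minus $x_N$, and Corner-SC returns $x^+$. By Lemma 3(a) and (b), for $N\ge64$ its regret is positive and at least
$$\frac{\frac14\ln N-1}{1+\nu}\,R^*.\qquad\square$$

### Proof of Theorem 6

The least regret is a difference of two levels. So it suffices to test, for each such difference $\rho\ge0$, whether some viable $x$ has regret at most $\rho$.

Let $\Omega_\gamma$ be the set of situations with optimal preference at least $\gamma$. A viable $x$ has regret at most $\rho$ iff, for every level $\gamma$ and every $\omega\in\Omega_\gamma$, each link receives preference at least $\gamma-\rho$.

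For a link $e=(u,v)$ and a nonempty $\Omega_\gamma$, let $L$ and $U$ be the minimum and maximum of $\omega_v-\omega_u$ over $\Omega_\gamma$. They are the extremes of the linear function $(t_v-t_{\hat v})-(t_u-t_{\hat u})$ over the schedules satisfying all cuts at level $\gamma$. These cuts are difference constraints with integer bounds, so linear programming gives the integer extremes and detects emptiness.

By semi-convexity, the condition for $e$ and $\gamma$ holds iff both $x_{\hat v}-x_{\hat u}+L$ and $x_{\hat v}-x_{\hat u}+U$ lie in the cut of $f_e$ at $\gamma-\rho$. These are difference constraints on $x$, and so are the conditions for viability. The resulting Simple Temporal Problem has polynomial size and is solved by shortest paths. □

## References

Bhargava, N., & Williams, B. (2019). Complexity bounds for the controllability of temporal networks with conditions, disjunctions, and uncertainty. arXiv:1901.02307.

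Calderón, A. P. (1965). Commutators of singular integral operators. *Proceedings of the National Academy of Sciences, 53*, 1092–1099.

Charikar, M., Makarychev, K., & Makarychev, Y. (2007). On the advantage over random for maximum acyclic subgraph. In *Proceedings of FOCS*.

Chassein, A., & Goerigk, M. (2016). On scenario aggregation to approximate robust optimization problems. arXiv:1611.09754.

Dinur, I., & Steurer, D. (2014). Analytical approach to parallel repetition. In *Proceedings of STOC*. arXiv:1305.1979.

Garey, M. R., Johnson, D. S., & Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science, 1*, 237–267.

Guruswami, V., Manokaran, R., & Raghavendra, P. (2008). Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph. In *Proceedings of FOCS*.

Kasperski, A., & Zieliński, P. (2006). An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters, 97*, 177–180.

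Khot, S., Kindler, G., Mossel, E., & O'Donnell, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing, 37*, 319–357.

Khot, S., Minzer, D., & Safra, M. (2023). Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics, 198*, 1–92.

Madansky, A. (1959). Bounds on the expectation of a convex function of a multivariate random variable. *Annals of Mathematical Statistics, 30*, 743–746.

Morris, P., Morris, R., Khatib, L., Ramakrishnan, S., & Bachmann, A. (2004). Strategies for global optimization of temporal preferences. In *Proceedings of CP*.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

OpenAI (2026). The Unique Games Theorem. Preprint, github.com/openai/math.

Poursoltani, M., & Delage, E. (2022). Adjustable robust optimization reformulations of two-stage worst-case regret minimization problems. *Operations Research, 70*.

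Rossi, F., Venable, K. B., & Yorke-Smith, N. (2006). Uncertainty in soft temporal constraint problems: A general framework and controllability algorithms for the fuzzy case. *Journal of Artificial Intelligence Research, 27*, 617–674.

Savage, L. J. (1951). The theory of statistical decision. *Journal of the American Statistical Association, 46*, 55–67.

Vidal, T., & Fargier, H. (1999). Handling contingency in temporal constraint networks: From consistency to controllabilities. *Journal of Experimental and Theoretical Artificial Intelligence, 11*, 23–45.
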